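# Generic convexity of probabilistic constraints driven by many factors with bounded density

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a linear probabilistic constraint whose $n$ coefficients are affine functions of $N$ random factors. The factors may be skewed, dependent and multimodal. We assume only that their joint density is at most $L^N$ and that their one-dimensional marginals have bounded second and fourth moments. For probability levels in a compact subinterval of $(1/2,1)$, we prove that the feasible set is convex for all but an exponentially small fraction of loading matrices, provided that $n\le\delta N$, where $\delta>0$ does not depend on the dimensions. If the normalized length of the factor vector has an exponential tail, then $\delta$ is of the order of the risk $\epsilon$, up to logarithms. This order is optimal when fourth moments of size $1/\epsilon$ are allowed. The proof shows that the probability function and its first two derivatives are uniformly close to those of a normal mean-variance mixture. Under further boundedness and comparability conditions, we also obtain convexity of joint constraints with dependent rows and positive right-hand sides at high levels.

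*Keywords:* Probabilistic constraints, Normal mean-variance mixtures, Value-at-Risk, Random projections, Convex optimization

## 1. Introduction

Consider the linear program

$$
\min\ c^Tx\quad\text{subject to}\quad \mathbb P\{v_k^Tx\le D_k,\ k=1,\dots,K\}\ge p,\qquad x\in Q, \tag{1}
$$

where $Q\subset\mathbb R^n$ is closed and convex, the numbers $D_k$ are deterministic and the rows $v_k$ are random. We write $\mathcal M(p)$ for the feasible set. Our question is how much must be known about the distribution of the rows to conclude that $\mathcal M(p)$ is convex.

### 1.1. Survey of literature

For one row and $p\ge1/2$, convexity holds for normal distributions [14], elliptical distributions [12], symmetric log-concave distributions [18] and a larger class of symmetric convex measures [2]. For joint constraints, Henrion and Strugarek [13] and van Ackooij and Malick [24] proved convexity at high levels in normal and elliptical models. Nguyen and Lisser [22] introduced skewness through normal mean-variance mixtures with a bounded mixing variable, under pointwise conditions on $Q$. Zhang and Lisser [26, 27] obtained further results for these mixtures and for generalized hyperbolic distributions. All these theorems prescribe the shape of the distribution.

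A separate literature, starting with Sudakov [23], shows that typical projections of a high-dimensional vector are close to normal mixtures [6, 8, 25]; see also [16]. Under moment conditions alone, Meckes [19] showed that normal approximation of the whole projected law stops at dimension of order $\log N/\log\log N$. For log-concave laws there are pointwise density estimates [9], and Klartag [15, Proposition 5.10] controlled all one-dimensional marginals in a random subspace of proportional dimension. These results do not address convexity, and a set can be arbitrarily close to an ellipsoid without being convex.

In this paper the rows are affine in a vector of factors, as in the affinely perturbed model of [21], possibly with an additional systematic part. We prove exact convexity for typical loadings, without prescribing the shape of the distribution. Under the density and moment bounds of Definition 1.1, our results are the following.

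- The joint probability function is $C^2$-close to that of a normal mixture, uniformly in the decision, for $n$ up to a constant multiple of $N$ (Theorem 2.3).
- On most subspaces of proportional dimension, Value-at-Risk is convex at all levels in $[1/2+\eta,1-\epsilon]$ (Theorem 2.4).
- Joint constraints with comparable rows, positive right-hand sides and essentially bounded mixing parameters are typically convex at high levels (Theorem 2.5).
- Under an exponential tail condition, with fourth moments at most $1/\epsilon$, the critical dimension for one row is $n\approx\epsilon N$, up to powers of $\log(1/\epsilon)$ (Theorems 2.4 and 3.1).

We use Milman's method of concentration and nets [20]. Concentration in the projection matrix appears in [6, 19], and nets in frequency space appear in [10]. The main new step is a decay estimate for characteristic functions which is uniform over a subspace of proportional dimension and needs no log-concavity. It rests on Beckner's sharp constant [1]. Sharp constants of this kind were used for densities of sums in [3].

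### 1.2. Why do normal mean-variance mixtures appear?

Let $\zeta\in\mathbb R^N$ be the vector of factors and put $W=|\zeta|^2/N$. Let $m_1,\dots,m_K\in\mathbb R^n$ be random vectors, which describe the systematic parts of the rows. They may depend on $\zeta$ and on each other in any way.

**Definition 1.1.** Let $L,B,\kappa\ge1$. Condition **(A)** means that $\zeta$ has a density bounded by $L^N$ and that, for all $k$ and all unit vectors $\theta,u$,

$$
\mathbb E(\theta^T\zeta)^2\le1,\qquad \mathbb E(\theta^T\zeta)^4\le B,\qquad \mathbb E(u^Tm_k)^4\le B.
$$

Condition **(T)** means that $\mathbb Ee^{\sqrt W/\kappa}\le2$ and $\mathbb Ee^{|u^Tm_k|/\kappa}\le2$ for all $k$ and all unit vectors $u$.

The requirements of (A) on $\zeta$ hold for independent centered factors with variances at most $1$, fourth moments at most $B-3$ and densities at most $L$. For all isotropic log-concave vectors, the requirements of (A) and (T) hold with absolute constants, by [17] and Borell's lemma. They are also preserved by rotations and by arbitrary mixtures of laws with the same constants.

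**Definition 1.2.** Let $G_1,\dots,G_K$ be independent $n\times N$ matrices with independent $\mathcal N(0,1/N)$ entries, and let $G$ be the matrix obtained by stacking them. Let $Z_1,\dots,Z_K$ be independent standard normal vectors, independent of everything else. Put

$$
\xi_k=m_k+G_k\zeta,\qquad \xi_k^\circ=m_k+\sqrt W Z_k .
$$

The loadings $G$ are drawn once and then fixed. The symbols $\mathbf P,\mathbf E$ refer to this draw. The symbols $\mathbb P,\mathbb E$, including the probability in (1), refer to the remaining randomness.

Averaged over $G$, the law of $(\xi_k)$ is exactly that of $(\xi_k^\circ)$. If $m_k=A_k^{-1}(\mu_k+\gamma_kW)$, then

$$
A_k\xi_k^\circ=\mu_k+\gamma_kW+\sqrt W A_kZ_k ,
$$

which is the model of [22] with a common mixing variable. We shall prove that this averaged model also determines the curvature of a typical fixed instance.

## 2. Probabilistic constraints with generic loadings

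### 2.1. Preliminaries

The letters $C,c$ denote positive absolute constants whose values may change. We write $\varphi,\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$.

**Proposition 1** ([1]). *Let $q\ge2$, $1/q+1/q'=1$ and $\hat h(w)=\int_{\mathbb R^N} e^{2\pi iw^Tx}h(x)\,dx$. Then $\|\hat h\|_q\le(q'^{1/q'}q^{-1/q})^{N/2}\|h\|_{q'}$.*

**Proposition 2** ([11]). *For every probability measure on $\mathbb R^n$ and every $a\in(0,1]$, the indicators of the sets $\{x:y^Tx\le t\}$, with $y\in\mathbb R^n$ and $t\in\mathbb R$, have an $a$-net in $L^1$ of cardinality at most $(C/a)^{2n}$.*

**Proposition 3** ([4, 7]). *If $f(G)$ is $\ell$-Lipschitz for the Frobenius norm, then its variance is at most $\ell^2/N$ and $\mathbf P\{|f-\mathbf Ef|>s\}\le2e^{-Ns^2/(2\ell^2)}$. If $Kn\le N$, the operator norm satisfies $\mathbf P\{\|G\|>3\}\le e^{-N/2}$.*

Assume (A) from now on. Minkowski's inequality gives $\mathbb EW^2\le B$. Hence, when $\|G\|\le3$,

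$$
\|u^T\xi_k\|_{L^4}\le4B^{1/4}|u|,\qquad \|u^T\xi_k^\circ\|_{L^4}\le4B^{1/4}|u|. \tag{2}
$$

The unit ball of $\mathbb R^N$ has volume at most $(2\pi e/N)^{N/2}$, and $\sqrt{2\pi e}<12/e$. The density bound therefore gives

$$
\mathbb P\{\sqrt W\le s/(12L)\}\le(s/e)^N,\qquad s>0. \tag{3}
$$

**Lemma 2.1.** *Let $w$ be a complex random variable with $|w|\le1$, defined jointly with $\zeta$. Let $g\sim\mathcal N(0,s^2I_N/N)$ under $\mathbf P$. For $q\ge2$,*

$$
\mathbf E\,\big|\mathbb E[we^{ig^T\zeta}]\big|^q\le\Big(\frac{2\pi eL^2N}{qs^2}\Big)^{N/2}.
$$

*Proof.* Let $f$ be the density of $\zeta$ and put $h(x)=\mathbb E[w\mid\zeta=x]f(x)$. Since $|h|\le f\le L^N$, we have $\|h\|_{q'}^q\le L^N$. Since $q'^{\,q-1}\le e$, Proposition 1 gives $\int|\hat h|^q\le(eL^2/q)^{N/2}$. The inner expectation equals $\hat h(g/2\pi)$, and the density of $g/2\pi$ is at most $(2\pi N/s^2)^{N/2}$. ∎

**Lemma 2.2.** *Let $Y=y^T\xi_k^\circ-t$ with $|y|=1$. If $\Lambda\ge4$ and $0<a\le1/(12L\Lambda)$, then*

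$$
\mathbb P\{|Y|\le a\}\le CaL\big(\Lambda\,\mathbb P\{Y>0\}+e^{-\Lambda}\big)+e^{-N}.
$$

*Proof.* Condition on $(\zeta,m_k)$ and write $Y=\sqrt W(Z-z)$, with $Z$ standard normal. By (3), we may assume $\sqrt W\ge1/(12L)$ at a cost of $e^{-N}$. The conditional probability is then at most $24La\max_{|s-z|\le1/\Lambda}\varphi(s)$. If $|z|\le\Lambda$, this maximum is at most $e\varphi(z)\le e(1+\Lambda)\bar\Phi(z)$. Otherwise it is at most $e^{-\Lambda}$. Finally, $\mathbb E\bar\Phi(z)=\mathbb P\{Y>0\}$. ∎

### 2.2. Comparison with the normal mixture

On $\Omega=(\mathbb R^n\setminus\{0\})^K\times\mathbb R^K$, define

$$
F(y,t)=\mathbb P\{y_k^T\xi_k\le t_k,\ k=1,\dots,K\},
$$

and define $F^\circ$ in the same way from $\xi^\circ$. Given a direction $(u,b)$, write $\partial^jF$ for the $j$-th derivative of $\tau\mapsto F(y+\tau u,t+\tau b)$ at $0$. Given $\alpha,\epsilon>0$, call $(y,t,u,b)$ *admissible* if, for all $k$,

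$$
|y_k|=1,\qquad |t_k|\le KB/(\alpha\epsilon),\qquad |u_k|\le1,\qquad |b_k|\le1.
$$

**Theorem 2.3.** *There is an absolute constant $C_1$ with the following property. Suppose that (A) holds, let $\alpha,\epsilon\in(0,1/4]$, and put*

$$
\delta=\delta(\alpha,\epsilon)=\Big(\frac{\alpha\epsilon}{KLB}\Big)^{C_1}.
$$

*If (T) also holds, one may take instead*

$$
\delta=\delta(\alpha,\epsilon)=\epsilon\Big(\frac{\alpha}{KL\kappa\log(B/\epsilon)}\Big)^{C_1}.
$$

*Suppose that $n\le\delta N$. Then, with $\mathbf P$-probability at least $1-e^{-\delta N}$, we have $\|G\|\le3$, $F\in C^2(\Omega)$, and, at every admissible point,*

$$
|\partial^jF-\partial^jF^\circ|\le\alpha\,\big(1-F^\circ(y,t)+\epsilon\big),\qquad j=0,1,2. \tag{4}
$$

*Proof.* Put $\Lambda=C_0\log(KLB/(\alpha\epsilon))$. The constants $C$ in this proof do not depend on $C_0$. We take the absolute constant $C_0$ so large that all of them are less than $\Lambda$, and that every fixed power of $\Lambda KLB/(\alpha\epsilon)$ occurring below is less than $e^{\Lambda/2}$.

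We choose $R\ge1$ such that

$$
\mathbb E(|u^T\xi_k^\circ|-R)_+^2\le e^{-\Lambda}\qquad\text{for all } k \text{ and all } |u|\le1. \tag{5}
$$

By (2), $R=e^\Lambda$ always works. Under (T) we take $R=\kappa\Lambda^3$. In that case $\mathbb P\{|u^T\xi_k^\circ|>R\}\le5e^{-5\Lambda}$, and (5) follows from (2) and the Cauchy–Schwarz inequality. Set

$$
S=\frac{KLR\Lambda}{\alpha},\qquad T=24L\Lambda^3,\qquad \beta=S^{-30}\sqrt\epsilon,\qquad \rho=1-F^\circ(y,t)+\epsilon.
$$

For $C_1$ large enough, $\delta\le\epsilon S^{-65}$ in both cases. Thus

$$
N\ge nS^{65}/\epsilon. \tag{6}
$$

The argument has four steps.

(i) Weighted characteristic functions of one or two rows decay uniformly.

(ii) By (i), the derivatives of $F$ are, up to a small error, expectations involving smooth kernels.

(iii) The $L^2$ norms of Lipschitz functions are nearly the same in the two models.

(iv) Applying (iii) to the kernels of (ii) gives (4).

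*Proof of (i).* Let $I\subset\{1,\dots,K\}$ have one or two elements, and put $\xi_I=(\xi_k)_{k\in I}$. Let $\mathcal J_I$ be the family of all products $J=\prod_{k\notin I}\mathbf 1\{y_k^T\xi_k\le t_k\}$ with arbitrary $y_k,t_k$. It contains $J=1$. Put $\Psi_J(z)=\mathbb E[Je^{iz^T\xi_I}]$.

We claim that, with probability at least $1-2e^{-N/2}$, we have $\|G\|\le3$ and

$$
|\Psi_J(z)|\le e^{-6\Lambda}|z|^{-12}\qquad\text{for all } I,\ J\in\mathcal J_I,\ |z|\ge T/2. \tag{7}
$$

Fix $I$ and condition on the $G_k$ with $k\notin I$. For $j\ge0$, let $r_j=2^jT$ and $a_j=e^{-6\Lambda}r_j^{-12}/3$. Fix $J$ and a point $z$ in the shell $r_j/2\le|z|\le r_j$. Apply Lemma 2.1 with

$$
w=Je^{i\sum_{k\in I}z_k^Tm_k},\qquad g=\sum_{k\in I}G_k^Tz_k,\qquad s=|z|,\qquad q=\frac N{12\Lambda}.
$$

Since $T\le e^\Lambda$, we have $a_j^{-1/(6\Lambda)}\le C2^j$. Markov's inequality gives

$$
\mathbf P\{|\Psi_J(z)|>a_j\}\le\Big(a_j^{-1/(6\Lambda)}\frac{CL^2\Lambda}{r_j^2}\Big)^{N/2}\le(e^{-2}2^{-j})^{N/2}.
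$$

Take an $a_j/(6B)$-net of the shell. By Proposition 2, applied to each factor with accuracy $a_j/K$, take also an $a_j$-net of $\mathcal J_I$ in $L^1(\mathbb P)$. The second net depends only on the matrices on which we conditioned. By (6), the logarithm of the number of pairs of net points is at most $CKn(\Lambda+j)\le N(1+j)/8$.

A union bound over these pairs, over $j$ and over $I$ shows that $|\Psi_J(z)|\le a_j$ on all the nets, except with probability $e^{-N/2}$. If $\|G\|\le3$, then $\Psi_J$ is $6B$-Lipschitz by (2). Hence $|\Psi_J(z)|\le3a_j$ for every $J$ and every $z$ in the shell. This proves (7).

The bound (7) also holds for $\xi^\circ$. Put $s=2|z|/T\ge1$, integrate first over the $Z_k$ with $k\in I$, and split at $\sqrt W=1/(12L\sqrt s)$. By (3),

$$
|\Psi_J^\circ(z)|\le\mathbb Ee^{-W|z|^2/2}\le(e\sqrt s)^{-N}+e^{-s\Lambda^6/2}\le e^{-18\Lambda}s^{-12}\le e^{-6\Lambda}|z|^{-12}.
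$$

Now let $|z|\ge T$, let $d$ be a unit vector, and put $\psi(\tau)=\Psi_J(z+\tau d)$ and $\tau_0=e^{-2\Lambda}|z|^{-4}$. By (7), $|\psi|\le C\tau_0^3$ on $[-\tau_0,\tau_0]$. By (2), $|\psi'''|\le CB$. Taylor's formula at $\pm\tau_0$ gives $|\psi'(0)|+|\psi''(0)|\le CB\tau_0$. After polarization we obtain, in both models,

$$
\|\nabla^j\Psi_J(z)\|\le e^{-\Lambda}|z|^{-4},\qquad |z|\ge T,\quad j=0,1,2. \tag{8}
$$

*Proof of (ii).* We work on the event of (i). Put

$$
Y_k=y_k^T\xi_k-t_k,\qquad U_k=u_k^T\xi_k-b_k,\qquad J_I=\prod_{k\notin I}\mathbf 1\{Y_k\le0\}.
$$

With $h=1/(12L\Lambda^2)$, define

$$
\chi(s)=e^{-s^2/(2h^2)},\qquad \omega_0(s)=\frac{\sin(2Ts)}{\pi s},\qquad \omega=\chi^2\omega_0.
$$

We claim that $F\in C^2(\Omega)$ and that, at admissible points, the following formulas hold up to errors of at most $CK^2e^{-\Lambda}$:

$$
\begin{aligned}
\partial F&\simeq-\sum_k\mathbb E[U_kJ_{\{k\}}\omega(Y_k)],\\
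\partial^2F&\simeq-\sum_k\mathbb E[U_k^2J_{\{k\}}\omega'(Y_k)]+\sum_{k\ne l}\mathbb E[U_kU_lJ_{\{k,l\}}\omega(Y_k)\omega(Y_l)].
\end{aligned} \tag{9}
$$

The same statements, with the same proof, hold for $F^\circ$.

For $\sigma>0$, the function $F_\sigma=\mathbb E\prod_k\Phi(-Y_k/\sigma)$ is $C^2$. It satisfies (9) exactly if $\omega$ is replaced by the $\mathcal N(0,\sigma^2)$ density and $J_I$ by $J_I^\sigma=\prod_{k\notin I}\Phi(-Y_k/\sigma)$. By Fourier inversion, each of the resulting terms has the form

$$
(2\pi)^{-|I|}\int_{\mathbb R^I}\varpi(s)\,e^{-\sigma^2|s|^2/2}\;\mathbb E\big[\mathcal U J_I^\sigma e^{is^TY_I}\big]\,ds. \tag{10}
$$

Here $\mathcal U$ is $U_k$, $U_k^2$ or $U_kU_l$. We have $\varpi(s)=is$ in the second case and $\varpi=1$ in the other two.

The weight $J_I^\sigma$ is an average of members of $\mathcal J_I$. So the expectation in (10) is an average of linear combinations of derivatives of order at most two of functions $\Psi_J$, taken at $z=(s_ky_k)_{k\in I}$. By (8) it is $O(|s|^{-4})$, uniformly in $\sigma$ and locally uniformly on $\Omega$. Also, each $Y_k$ has a density, by (8) with $J=1$.

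By dominated convergence, (10) extends continuously to $(\sigma,y,t)\in[0,1]\times\Omega$, with $J_I^0=J_I$. Thus $F_\sigma\to F$, and the first two derivatives of $F_\sigma$ converge locally uniformly. Hence $F\in C^2(\Omega)$, and its derivatives are given by the terms (10) with $\sigma=0$.

At an admissible point, the expectation in (10) is bounded by $CB$ for all $s$ and by $4e^{-\Lambda}|s|^{-4}$ for $|s|\ge T$. For a standard normal variable $Z$,

$$
\tilde\omega(s):=\int e^{isx}\omega(x)\,dx=\mathbb P\{|s+\sqrt2Z/h|\le2T\}\in[0,1].
$$

Since $Th=2\Lambda$, we have $1-\tilde\omega(s)\le2e^{-\Lambda^2}$ for $|s|\le T$. Inserting the factor $\prod_{k\in I}\tilde\omega(s_k)$ into (10) at $\sigma=0$ therefore changes it by at most $CBT^2e^{-\Lambda^2}+Ce^{-\Lambda}\le Ce^{-\Lambda}$. Fourier inversion now gives (9).

*Proof of (iii).* For $\phi:\mathbb R^{2K}\to\mathbb R$, let $\|\phi\|$ be the $L^2(\mathbb P)$ norm of $\phi(Y,U)$. Let $\|\phi\|_\circ$ be the same norm in the model $\xi^\circ$. Fix a family of at most $7K^2$ Lipschitz functions. We claim that, if $\|G\|\le3$ and $G$ lies outside an event of probability $e^{-N\beta^2/40}$, then

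$$
\big|\|\phi\|-\|\phi\|_\circ\big|\le\beta\operatorname{Lip}(\phi) \tag{11}
$$

for every function of the family and every admissible point.

We may assume $\operatorname{Lip}(\phi)=1$. Fix an admissible point. By (A), $\mathbb E|(G-G')\zeta|^2$ is at most the squared Frobenius norm of $G-G'$. So $G\mapsto\|\phi\|$ is $\sqrt2$-Lipschitz. Moreover $\mathbf E\|\phi\|^2=\|\phi\|_\circ^2$, as observed after Definition 1.2. Proposition 3 gives

$$
\big|\mathbf E\|\phi\|-\|\phi\|_\circ\big|\le\sqrt{2/N}\le\beta/3,\qquad
\mathbf P\big\{\big|\|\phi\|-\mathbf E\|\phi\|\big|>\beta/3\big\}\le2e^{-N\beta^2/36}.
$$

Take nets of mesh $\beta e^{-\Lambda}$ for each of $y_k,t_k,u_k,b_k$. Their product has at most $(Ce^{2\Lambda}/\beta)^{4Kn}\le e^{nS^3}$ points. By (2), passing to a nearest net point changes each of the two norms by at most $C\sqrt KB\beta e^{-\Lambda}\le\beta/6$. Since $N\beta^2\ge nS^5$, a union bound proves (11).

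The exceptional events of (i) and (iii) have total probability at most $e^{-\delta N}$. Since $\epsilon\le\rho$, (11) has the following consequence:

$$
\operatorname{Lip}(\phi)\le S^{15}\ \text{ and }\ \|\phi\|_\circ^2\le C\rho\quad\Longrightarrow\quad\big|\|\phi\|^2-\|\phi\|_\circ^2\big|\le S^{-14}\rho. \tag{12}
$$

*Proof of (iv).* We apply (iii) to the functions defined below. There are at most $7K^2$ of them and, as functions of $(Y,U)$, they do not depend on the admissible point.

Let $\bar U_k$ be the projection of $U_k$ onto $[-4R,4R]$, and put

$$
\Delta_k=(|U_k|-2R)_+,\qquad \Theta_k=(2-S^{12}|Y_k|)_+,\qquad \bar J_I=\prod_{k\notin I}\min\{1,(1-S^{12}Y_k)_+\}.
$$

Then $0\le\bar J_I-J_I\le\sum_k\Theta_k^2$. In the model $\xi^\circ$ we have $\mathbb P\{Y_k>0\}\le\rho$. So (5), and Lemma 2.2 with $a=2S^{-12}$ and with $a=h\Lambda$, give

$$
\|\Delta_k\|_\circ^2\le e^{-\Lambda},\qquad \sum_k\|\Theta_k\|_\circ^2\le CS^{-11}\rho,\qquad \|\chi(Y_k)\|_\circ^2\le C\rho.
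$$

By (11), in both models,

$$
\mathbb E\Delta_k^2\le2e^{-\Lambda}+2\beta^2,\qquad \sum_k\mathbb E\Theta_k^2\le CS^{-11}\rho. \tag{13}
$$

For $j=0$, take $\phi=1-\bar J_\emptyset$. It is $S^{13}$-Lipschitz, and $\phi^2\le1-J_\emptyset\le\phi^2+\sum_k\Theta_k^2$. In particular $\|\phi\|_\circ^2\le\rho$. Then (12) and (13) give $|F-F^\circ|\le CS^{-11}\rho\le\alpha\rho$.

For $j=1,2$, note that

$$
\omega_0(s)=\frac1\pi\int_0^{2T}\cos(sx)\,dx,\qquad \omega'(s)=\chi(s)^2\Big(\omega_0'(s)-\frac{2\sin(2Ts)}{\pi h^2}\Big),\qquad \frac1h\le T.
$$

So every term of (9) can be written as $\mathbb E[\mathcal UJ_IH(Y)\chi(Y_k)^2]$, where $|H|\le CT^2$ and $\operatorname{Lip}(H)\le CT^3$. We make two replacements in each model.

First, replace $\mathcal U$ by the corresponding product $\bar{\mathcal U}$ of truncated variables. If the two differ, the largest $|U_l|$ with $l\in I$ exceeds $4R$, and is therefore at most $2\Delta_l$. Hence $|\mathcal U-\bar{\mathcal U}|\le4\sum_{l\in I}\Delta_l^2$. By (13), this replacement costs at most $CT^2(e^{-\Lambda}+\beta^2)\le e^{-\Lambda/2}+S^{-4}\rho$.

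Second, replace $J_I$ by $\bar J_I$. Since $|\bar{\mathcal U}H|\le CR^2T^2\le S^7$, this costs at most $CS^{-4}\rho$ by (13).

The term has now become

$$
\frac{S^7}4\Big(\|\phi+\chi(Y_k)\|^2-\|\phi-\chi(Y_k)\|^2\Big),\qquad \phi=S^{-7}\,\bar{\mathcal U}\bar J_IH(Y)\chi(Y_k).
$$

We have $|\phi|\le\chi(Y_k)$ and $\operatorname{Lip}(\phi)\le C(KS^{12}+T)\le S^{14}$. So (12) applies to $\phi\pm\chi(Y_k)$, and the values of this expression in the two models differ by at most $S^{-7}\rho$. Summing over at most $K^2$ terms,

$$
|\partial^jF-\partial^jF^\circ|\le CK^2\big(e^{-\Lambda/2}+S^{-4}\rho\big)\le\alpha\rho. \qquad ∎
$$

### 2.3. Individual chance constraints

Let $\operatorname{VaR}_p(X)=\inf\{t:\mathbb P\{X\le t\}\ge p\}$. In this subsection $K=1$ and $m_1=0$, so (A) and (T) concern only $\zeta$.

**Theorem 2.4.** *Let $\eta,\epsilon\in(0,1/4]$. Suppose that:*

*(1) $\zeta$ satisfies (A).*

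*(2) $2\le n\le\delta N$, where $\delta=(\eta\epsilon/(LB))^{C_2}$ and $C_2$ is a sufficiently large absolute constant. If (T) also holds, one may take instead*

$$
\delta=\epsilon\Big(\frac{\eta}{L\kappa\log(B/\epsilon)}\Big)^{C_2}.
$$

*Then, with probability at least $1-e^{-\delta N}$, a uniformly distributed $n$-dimensional subspace $E\subset\mathbb R^N$ has the following property. For every $p\in[1/2+\eta,1-\epsilon]$, the function $\theta\mapsto\operatorname{VaR}_p(\theta^T\zeta)$ is convex on $E$, and it is positive and $C^2$ on $E\setminus\{0\}$.*

*Consequently, if $v_1=\mu+A\zeta$ and the rows of $A$ lie in such a subspace, then $\mathcal M(p)$ is convex for all these $p$ and all $\mu$, $D_1$, $Q$.*

*Proof.* Take for $E$ the row space of $G$, which is uniformly distributed. It suffices to study $q(y)=\operatorname{VaR}_p(y^TG\zeta)$. We (i) locate the quantile and bound the error in (4) by the density of the mixture, and (ii) compute the Hessian of $q$.

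*Proof of (i).* Here $F^\circ(y,t)=\Gamma(t/|y|)$, where $\Gamma(t)=\mathbb E\Phi(t/\sqrt W)$. The density $g=\Gamma'$ is $C^1$ and is nonincreasing on $[0,\infty)$.

Choose $R_0\ge1$ with $1-\Gamma(R_0)\le\epsilon/4$. We can take $R_0=2/\sqrt\epsilon$ in general, and $R_0=C\kappa\log^2(1/\epsilon)$ under (T). Put $\alpha=\eta/(300LR_0)$. For $C_2$ large enough, $\delta\le\delta(\alpha,\epsilon)$. We work on the event of Theorem 2.3.

Let $|y|=1$, and let $t$ be any solution of $F(y,t)=p$. Chebyshev's inequality gives $|t|\le3/\sqrt\epsilon$, so $t$ is in the admissible range. By (4) with $j=0$,

$$
1-\Gamma(t)\ge\epsilon/2,\qquad \Gamma(t)\ge1/2+\eta/2.
$$

In particular $0<t\le R_0$. By (3), $\Gamma(t)\le1/2+e^{-N}+5Lt$, and $e^{-N}\le\eta/4$. Hence $t\ge\eta/(20L)$. Furthermore,

$$
\tfrac12(1-\Gamma(t))\le\Gamma(R_0)-\Gamma(t)\le R_0\,g(t).
$$

So the right-hand side of (4) is at most

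$$
3\alpha(1-\Gamma(t))\le\frac{\eta}{50L}\,g(t)\le\frac12\min\{1,t\}\,g(t). \tag{14}
$$

*Proof of (ii).* By (4) and (14), the partial derivative $F_t$ is at least $g(t)/2>0$. Since $F$ is monotone in $t$, the solution $t$ is unique and equals $q(y)$. By homogeneity and the implicit function theorem, $q$ is positive and $C^2$ away from $0$.

Let $u$ be a unit vector orthogonal to $y$. The derivative of $F^\circ$ in the direction $(u,0)$ vanishes. By (4) and (14), the number $b=u^T\nabla q(y)=-u^T\nabla_yF/F_t$ satisfies $|b|\le1$. So $(y,t,u,b)$ is admissible. In this direction,

$$
\partial^2F^\circ=\frac{d^2}{d\tau^2}\,\Gamma\Big(\frac{t+\tau b}{\sqrt{1+\tau^2}}\Big)\Big|_{\tau=0}=b^2g'(t)-tg(t)\le-tg(t).
$$

Differentiating the identity $F(y+\tau u,q(y+\tau u))=p$ twice, and using (4) and (14) again, we get

$$
F_t\cdot u^T\nabla^2q(y)\,u=-\partial^2F\ge tg(t)/2>0.
$$

Homogeneity gives $\nabla^2q(y)y=0$. Thus the Hessian of $q$ is positive semidefinite away from $0$. So $q$ is convex on every line that avoids $0$ and, by continuity, on every line.

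Finally, $\mathcal M(p)=\{x\in Q:\mu^Tx+\operatorname{VaR}_p((A^Tx)^T\zeta)\le D_1\}$, and $A^Tx\in E$. ∎

**Remark.** For isotropic log-concave factors, $\delta$ depends only on $\eta$ and $\epsilon$. Thus, at these levels, the symmetry assumption of [18] can be dropped on most subspaces of proportional dimension. The same holds for arbitrary mixtures of isotropic log-concave laws.

### 2.4. Dependent joint chance constraints

Now let $v_k=A_k\xi_k$, where the $A_k$ are invertible $n\times n$ matrices. The rows are dependent through $\zeta$ and the $m_k$. We make no assumption on their copula.

**Theorem 2.5.** *Let $\lambda\ge1$ and $\epsilon\in(0,1/4]$. Suppose that:*

*(1) Condition (A) holds.*

*(2) The event $\mathcal B=\{\max(\sqrt W,|m_1|,\dots,|m_K|)>\lambda\}$ has probability at most $(\epsilon/(KLB\lambda))^{C_3}$, where $C_3$ is a sufficiently large absolute constant.*

*(3) $n\le\delta N$, where $\delta=\delta(\alpha,\epsilon)$ is given by Theorem 2.3 with $\alpha=1/(12\lambda^4)$.*

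*Put $t_*=\lambda(4+\sqrt{2\log K})$ and $\epsilon_0=\frac14\bar\Phi(12L(t_*+\lambda))$. With $\mathbf P$-probability at least $1-e^{-\delta N}$, the following statements hold for all $D_k>0$ and all invertible $A_k$ such that*

$$
|A_k^Tx|/D_k\le\lambda|A_l^Tx|/D_l\qquad\text{for all } x,k,l. \tag{15}
$$

*(a) Let $Q_0=\{x:t_*|A_k^Tx|\le D_k\text{ for all }k\}$. Then $\mathcal M(p)\cap Q_0$ is convex for every $p\le1-\epsilon$.*

*(b) If $1-\epsilon_0\le p\le1-\epsilon$, then $\mathcal M(p)$ is convex.*

Assumption (2) holds for a suitable $\lambda$ when $W$ and the $m_k$ are bounded. This includes the case in which $W$ is bounded and the $m_k$ are affine in $W$, as in [22].

*Proof.* We may take $D_k=1$. We work on the event of Theorem 2.3 and write $P(x)$ for the probability in (1). The function $P$ is continuous, it is $C^2$ away from $0$, and $P(0)=1$. For $x\ne0$ and $d\ne0$, put

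$$
t_k=1/|A_k^Tx|,\qquad y_k=t_kA_k^Tx,\qquad u_k=t_kA_k^Td,\qquad b_k=0.
$$

Then $P(x+\tau d)=F(y+\tau u,t)$. Normalize $d$ so that $\max_k|u_k|=1$. By (15), $|u_k|\ge\lambda^{-2}$ for all $k$, and $\max_kt_k\le\lambda\min_kt_k$.

There are three steps: (i) a curvature bound for the mixture, obtained by conditioning as in [22] and related to the normal estimates of [13]; (ii) the proof of (a); (iii) the proof of (b).

*Proof of (i).* We show that, for $x\in Q_0\setminus\{0\}$,

$$
\partial^2F^\circ\le-\lambda^{-4}(1-F^\circ-\epsilon/4). \tag{16}
$$

We have $F^\circ(y+\tau u,t)=\mathbb E\,\Pi(\tau)$, where

$$
\Pi=\prod_k\Phi(z_k),\qquad z_k(\tau)=\frac{t_k-(y_k+\tau u_k)^Tm_k}{\sqrt W\,|y_k+\tau u_k|}.
$$

Drop the index $k$ for a moment, and write $u=ay+w$ with $w\perp y$. At $\tau=0$,

$$
z'=-az-\frac{u^Tm}{\sqrt W}=-\frac{at+w^Tm}{\sqrt W},\qquad
(\Phi(z))''=-\varphi(z)\big(zz'^2+2az'+z|w|^2\big). \tag{17}
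$$

Outside $\mathcal B$, the inequality $t\ge t_*$ gives $z\ge3+\sqrt{2\log K}$ and $|a|\le(|z'|+|w|)/4$. So both $2|az'|$ and $|u|^2$ are at most $\frac98(z'^2+|w|^2)$. It follows that

$$
(\Phi(z))''\le-\tfrac12z\varphi(z)\,(z'^2+|w|^2).
$$

Put $r_k=\varphi(z_k)/\Phi(z_k)$. Since $\sum_k\varphi(z_k)\le\varphi(3)$, we have $\Pi\ge1/2$ and $\sum_kr_k/z_k\le1/4$. By the Cauchy–Schwarz inequality, the cross terms in $\Pi''/\Pi$ are at most

$$
\Big(\sum_kr_k|z_k'|\Big)^2\le\frac14\sum_kr_kz_kz_k'^2.
$$

Also $r_kz_k\ge9\bar\Phi(z_k)$. Hence, outside $\mathcal B$,

$$
\Pi''\le-\frac\Pi4\sum_kr_kz_k(z_k'^2+|w_k|^2)\le-\lambda^{-4}\sum_k\bar\Phi(z_k)\le-\lambda^{-4}(1-\Pi).
$$

On the whole probability space, (17) gives $|\Pi''|\le CK\sum_k(1+(u_k^Tm_k)^2/W)$. The same bound holds for small $\tau$, which justifies differentiation under the expectation. By (3), $\mathbb EW^{-4}\le(CL)^8$. Hölder's inequality and assumption (2) give

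$$
\mathbb E[|\Pi''|\mathbf 1_{\mathcal B}]\le CK^2L^2\sqrt B\;\mathbb P(\mathcal B)^{1/4}\le\epsilon/(8\lambda^4).
$$

Since also $\mathbb P(\mathcal B)\le\epsilon/8$, (16) follows.

*Proof of (ii).* Let $x\in Q_0$ satisfy $P(x)\le1-\epsilon$. By (2) and Chebyshev's inequality, $\epsilon\le16K\sqrt B/\min_kt_k^2$. So the corresponding point $(y,t,u,0)$ is admissible. By (4) with $j=0$, we have $1-F^\circ\ge\epsilon/2$. Then (4) and (16) give

$$
\partial^2F\le\Big(-\frac1{2\lambda^4}+3\alpha\Big)(1-F^\circ)<0.
$$

Suppose that $P<p$ somewhere on a segment joining two points of $\mathcal M(p)\cap Q_0$. The minimum of $P$ on this segment is attained at an interior point $x\in Q_0$ with $P(x)<1-\epsilon$. In particular $x\neq0$, and the second derivative along the segment is nonnegative at $x$. This contradiction proves (a).

*Proof of (iii).* Assume $\epsilon\le\epsilon_0$ and let $x\notin Q_0$. Choose $s\in(0,1)$ such that $sx$ is on the boundary of $Q_0$. Then $P(x)\le P(sx)$. At $sx$ we have $t_k=t_*$ for some $k$, and $t_l\le\lambda t_*$ for all $l$, so (4) applies.

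With probability at least $1/2$, both $\sqrt W\ge1/(12L)$ and $|m_k|\le\lambda$ hold, and then $z_k\le12L(t_*+\lambda)$. Hence $1-F^\circ\ge2\epsilon_0$, and

$$
1-P(x)\ge2(1-\alpha)\epsilon_0-\alpha\epsilon>\epsilon_0.
$$

Thus $\mathcal M(p)\subset Q_0$ for $p\ge1-\epsilon_0$, and (b) follows from (a). ∎

## 3. Upper bound on the dimension

Take $L=1$, $\kappa=4$ and $B=1/\epsilon$. Theorem 2.4 gives convexity at level $1-\epsilon$ on most subspaces of dimension $n\le c\,\epsilon N/\log^C(1/\epsilon)$. In this class, only the logarithmic factor can be improved.

**Theorem 3.1.** *Let $\epsilon\in(0,1/4]$ and $N\ge1/\epsilon$. There is a vector $\zeta$ satisfying (A) and (T) with $L=1$, $\kappa=4$ and $B=1/\epsilon$ that has the following property. If $64\epsilon\log(4/\epsilon)N\le n\le N$, then, with probability at least $1-Ce^{-cn}$, the function $\theta\mapsto\operatorname{VaR}_{1-\epsilon}(\theta^T\zeta)$ is not convex on a uniformly distributed $n$-dimensional subspace $E$.*

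*Proof.* Let $e_1,e_2$ be the first two coordinate vectors. Let $X$ take each of the values $e_1/\sqrt\epsilon$ and $e_2/\sqrt\epsilon$ with probability $3\epsilon/4$, and let $X=0$ otherwise. Put $\zeta=(X+Z)/\sqrt2$, where $Z$ is an independent standard normal vector in $\mathbb R^N$.

The density of $\zeta$ is at most $1$. For a unit vector $\theta$,

$$
\mathbb E(\theta^T\zeta)^2\le\frac78,\qquad \mathbb E(\theta^T\zeta)^4\le\frac14\Big(3+\frac92+\frac3{4\epsilon}\Big)\le\frac1\epsilon.
$$

Since $|X|\le\sqrt N$, we have $\sqrt W\le(3+|Z|^2/N)/(2\sqrt2)$, which gives $\mathbb Ee^{\sqrt W/4}\le2$.

Let $\pi_E$ be the orthogonal projection onto $E$. For a fixed unit vector $x$, we have $\big|\frac Nn|\pi_Ex|^2-1\big|\le1/4$ except with probability $2e^{-cn}$ [5]. Apply this to $e_1$, $e_2$ and $(e_1\pm e_2)/\sqrt2$. The Gram matrix of $\pi_Ee_1,\pi_Ee_2$ then has smallest eigenvalue at least $n/(2N)$. So the dual basis $\theta_1,\theta_2\in E$ satisfies

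$$
\theta_i^Te_j=\mathbf 1\{i=j\},\qquad |\theta_i|^2\le2N/n.
$$

Put $s=1/(4\sqrt\epsilon)$. Whenever $|\theta|^2\le2N/n$,

$$
\mathbb P\{\theta^TZ>s\}\le e^{-n/(64\epsilon N)}\le\epsilon/4.
$$

It follows that $\mathbb P\{\theta_i^T(X+Z)>s\}\le3\epsilon/4+\epsilon/4=\epsilon$ for $i=1,2$. For the midpoint $\bar\theta=(\theta_1+\theta_2)/2$, we have $\bar\theta^TX=2s$ with probability $3\epsilon/2$. Therefore

$$
\mathbb P\{\bar\theta^T(X+Z)>s\}\ge\frac{3\epsilon}2\Big(1-\frac\epsilon4\Big)>\epsilon.
$$

The Value-at-Risk is thus at most $s/\sqrt2$ at $\theta_1$ and $\theta_2$, and exceeds $s/\sqrt2$ at their midpoint. ∎

## 4. Conclusion

Under density and moment bounds, a linear probabilistic constraint at a level in $(1/2,1)$ is convex for typical loadings once the number of factors is a sufficiently large multiple of the number of decisions. No symmetry, unimodality or parametric form is needed. In this regime the probability function agrees up to second order, within a small error, with that of a normal mixture. This is also what allowed us to pass from a curvature estimate for the mixture to convexity of joint constraints with dependent rows. Whenever these results give convexity, every local minimum of (1) is global.

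The theorems concern most loading matrices and do not certify a given one. They do not cover discrete factors, and in the joint case the loadings of different rows are drawn independently. We have not optimized the exponents or the threshold $\epsilon_0$, which are far from practical values. It remains open whether the polynomial dependence on $K$ in Theorem 2.3 can be made logarithmic.
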